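\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\ve}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cc}{\mathsf{c}}

\title{Cancellation of small L\'evy noise by idle carriers:\\
an arithmetic criterion and the exact critical risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

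\begin{document}
\maketitle

\begin{abstract}
A signal is transmitted on an arbitrary set of $n$ integer frequencies in L\'evy noise. The receiver sees only the Fourier coefficients at these frequencies, and $m=o(n)$ of them are left idle. We determine when the jumps of the noise are asymptotically free of cost in the minimax risk. If the L\'evy measure charges every neighbourhood of zero, this happens exactly when $m$ carriers drawn at random have $\exp(o(m))$ distinct subset sums. A convex programme followed by model selection is then efficient, without knowledge of the noise law or of the number of signals. For the trigonometric basis with $m\asymp\ln n$ random idle carriers we find the exact limit of the minimax risk, as an entropy minimisation over integer lattices. We deduce the sharp number of idle carriers below which least squares is asymptotically minimax for every set of frequencies.
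\end{abstract}

\section{Introduction}

This paper deals with the recovery of a multi-carrier signal in the continuous time regression model
\begin{equation}\label{model}
dy_t=S(t)\,dt+\ve\,d\xi_t,\qquad 0\le t\le 1 .
\end{equation}
Here $S$ is unknown, $\ve>0$ is known, and $\xi$ is a L\'evy process. Its Brownian part describes the noise of the receiver and its jumps describe impulse interference.

Efficient estimation under impulse noise was studied by Konev and Pergamenshchikov \cite{KP} and by Pchelintsev, Pchelintsev and Pergamenshchikov \cite{PPP} on a growing time interval. Model \eqref{model} was treated by Beltaief, Chernoyarov and Pergamenchtchikov \cite{BCP}. Their procedure first erases from the path of $y$ all jumps above a small threshold, and then computes Fourier coefficients. They apply it to detect the number of signals in a multi-path channel, and test it on the thin set of frequencies $[\sqrt j]\,j$, $j\ge1$.

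A bank of correlators, however, does not record the path. If it is tuned to a finite set $F$ of carriers, it records only
\begin{equation}\label{obs}
\wh\theta_l=\int_0^1 e(lt)\,dy_t,\quad l\in F,\qquad e(t)=\exp(2\pi\mathrm{i}t).
\end{equation}
For Brownian noise and a signal with spectrum in $F$, these statistics are sufficient. For L\'evy noise they are not, since no individual jump is visible in them. So we ask: \emph{for which sets of carriers can the deletion of jumps be carried out on the outputs \eqref{obs} alone, and how many carriers must be left idle for this?}

The use of idle carriers against impulses goes back to Wolf \cite{Wolf}. Caire, Al-Naffouri, Narayanan and Quadeer \cite{CAN,AQC} developed it by compressed sensing. The results of Cand\`es, Romberg and Tao \cite{CRT} and of Tang, Bhaskar, Shah and Recht \cite{TBSR} give sufficient conditions for recovering finitely many impulses from random frequencies, in terms of the logarithm of the bandwidth. Jin, Kim and Rao \cite{JKR} found the exact constant in front of the logarithm for recovering a whole support of fixed size. They treat the impulses as users of a multiple access channel, and their measurement matrix can be designed freely. Lev, Peled and Peres \cite{LPP} studied almost sure recovery from an infinite noisy sequence. We know of no earlier necessary and sufficient condition on the set of carriers, and of no exact formula for the risk when only a part of the impulses can be recovered.

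We obtain both, assuming only a finite variance and allowing infinitely many jumps. The condition (Theorem \ref{T.crit}) is additive and does not involve the bandwidth. It implies, for every L\'evy noise with both a Brownian and a jump part, that a vanishing fraction of idle carriers can cancel the jumps if and only if every subset of $F$ with distinct subset sums has size $o(|F|)$. The formula (Theorem \ref{T.exact}) describes, for consecutive carriers, the whole passage of the effective noise variance from the total variance to the Brownian one.

The criterion rests on ideas from the theory of Sidon sets, due to Pisier \cite{Pisier} and Rodr\'\i guez-Piazza (see \cite{LLQR}), and on Chang's inequality \cite{Chang} in its entropic form \cite{IMR}. It also uses the symmetrisation of Vapnik and Chervonenkis \cite{VC}, whose entropy condition it resembles. For the exact formula we keep the multiple access point of view of \cite{JKR}. Fourier measurements form a linear code, so competing configurations must be sorted by the rank of their linear relations with the true one, as in the analysis of compute-and-forward by Lim, Feng, Pastore, Nazer and Gastpar \cite{LFPNG}.

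Section \ref{S.cond} fixes the conditions and Section \ref{S.tr} introduces the procedure. The main results are stated in Section \ref{S.main}. Sections \ref{S.low} and \ref{S.up} give the lower and upper bounds, and Section \ref{S.num} treats an unknown number of signals. The proofs are completed in Section \ref{S.pr}. Three auxiliary lemmas are proved in the Appendix.

\section{Main conditions}\label{S.cond}

The noise is $\xi_t=\sigma w_t+x*(\mu-\wt\mu)_t$, where $w$ is a standard Brownian motion and $\mu$ is an independent Poisson measure with compensator $\wt\mu=dt\,\Pi(dx)$. Its law is fixed, and we always assume that
\[
\sigma>0,\qquad 0<\varrho^2:=\int x^2\,\Pi(dx)<\infty .
\]
We put $\varkappa=\sigma^2+\varrho^2$. Where this is stated, we also assume that
\begin{equation}\label{Z}
\Pi(\{0<|x|<\delta\})>0\quad\text{for every }\delta>0 .
\end{equation}
This holds for every infinite L\'evy measure and, for instance, for compound Poisson noise with Gaussian amplitudes.

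Let $x=(x_i)_{i\ge1}$ be the jump sizes on $[0,1]$ in decreasing order of modulus. Ties are broken at random and a finite list is completed by zeros. The jump times $\tau=(\tau_i)$ may be taken independent, uniform on $\bT=\mathbb R/\bZ$, and independent of $(x,w)$. We write $|\cdot|$ for Euclidean norms, so that $\E|x|^2=\varrho^2$. Since $\int_0^1e(lt)\,dt=0$ for $l\ge1$, the compensator drops out of
\begin{equation}\label{X}
X_l:=\int_0^1e(lt)\,d\xi_t=Z_l+G_l,\qquad Z_l=\sum_{i\ge1}x_i\,e(l\tau_i).
\end{equation}
The series converges in $L_2$. The $G_l$ are independent of each other and of $(x,\tau)$, with density $g(y)=(\pi\sigma^2)^{-1}\exp(-|y|^2/\sigma^2)$ on $\mathbb C$.

The carriers form a set $F$ of $n$ positive integers. A known subset $B$ of $m\ge1$ carriers is idle, and the signal occupies $A=F\setminus B$:
\[
S(t)=2\Re\sum_{l\in A}\theta_l\,e(-lt),\qquad \theta\in\mathbb C^A,\qquad
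\|S\|^2=\int_0^1S^2(t)\,dt=2|\theta|^2 .
\]
Thus $\wh\theta_l=\theta_l+\ve X_l$ on $A$, and $X_B=(X_l)_{l\in B}$ is observed. The minimax risk is
\[
\mathcal R^*(F,B)=\inf_{\wh S}\ \sup_{\theta}\ \E\|\wh S-S\|^2 ,
\]
where $\wh S$ is any function of the outputs \eqref{obs} and may depend on $\sigma$ and $\Pi$.

For a finite set $T$ of integers let $\Sigma(T)$ be the set of its subset sums. The set is \emph{dissociated} if $|\Sigma(T)|=2^{|T|}$, and $\dim T$ denotes the largest size of a dissociated subset of $T$. With $T$ a uniformly random $m$-subset of $F$, we set
\[
d_m(F)=\E\dim T,\qquad h_m(F)=\E\ln|\Sigma(T)| .
\]

\section{Transformation of the observations}\label{S.tr}

We first reduce the problem to a prediction of the impulse part. Put
\[
v_l=\E\,|Z_l-\E(Z_l\mid X_B)|^2,\qquad r(F,B)=\frac1{n-m}\sum_{l\in A}v_l\in[0,\varrho^2].
\]
Let $\bar r_m(F)$ be the mean of $r(F,B)$ over all $m$-subsets $B$.

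\begin{proposition}\label{P.pitman}
One has $\mathcal R^*(F,B)=2\ve^2(n-m)\big(\sigma^2+r(F,B)\big)$.
\end{proposition}

\begin{proof}
The estimates $\wh\theta_l-\ve\E(Z_l\mid X_B)$ have this risk for every $\theta$. The converse is the classical minimaxity of the Pitman estimator \cite{GS}. Indeed, estimating $\theta$ is the same as estimating $\ve X_A$. Give $\theta$ an isotropic Gaussian prior with variance tending to infinity. The total variation distance between the laws of $(\wh\theta_A,X_F)$ and $(\theta,X_F)$ tends to zero, and $\theta$ is independent of $X_F$. Hence, for every $M$,
\[
\mathcal R^*(F,B)\ge2\ve^2\,\E\inf_{c\in\mathbb C^A}\E\big(|X_A-c|^2\wedge M\mid X_B\big).
\]
As $M\to\infty$ the infimum increases to the conditional variance of $X_A$.
\end{proof}

\begin{remark}
The value $r=\varrho^2$ is the risk of least squares. The value $r=0$ is the minimax risk when the whole path is observed and all jumps are removed. So $r$ is exactly the price of seeing only the outputs \eqref{obs}.
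\end{remark}

We now define a transformation which uses neither $\sigma$ nor $\Pi$. Let $\mathcal M_W$ be the convex compact set of vectors $f_l=\int_{\bT}e(lt)\,\nu(dt)$, $l\in F$, where $\nu$ is a real measure of total variation at most $W$. Choose any $\upsilon\in[h_m(F)/m,1]$ and set
\begin{equation}\label{proc}
W=\upsilon^{-1/8},\qquad
\wh Z=\operatorname*{argmin}_{f\in\mathcal M_W}\sum_{l\in B}|X_l-f_l|^2,\qquad
\wt\theta_l=\wh\theta_l-\ve\wh Z_l .
\end{equation}
If there are several minimisers we take the one of least norm. This is a constrained form of atomic norm denoising \cite{BTR}. Its error will be bounded by
\[
\Delta(\upsilon)=\alpha(\upsilon^{-1/8})+8(1+2\sqrt\varkappa)\,\upsilon^{1/4},\qquad
\alpha(W)=\E\sum_i x_i^2\,\one_{\{|x_1|+\dots+|x_i|>W\}} .
\]
By dominated convergence, $\Delta(\upsilon)\to0$ as $\upsilon\to0$.

\section{Main results}\label{S.main}

\subsection{The arithmetic criterion}

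We begin with non-asymptotic bounds. For $\gamma>0$ let $V_\gamma$ be the largest of the tail sums $\sum_{i\ge k}x_i^2$, $k\ge1$, that does not exceed $\gamma\sigma^2/4$.

\begin{theorem}\label{T.bounds}
For every $F$ and every $m\le n/2$,
\[
\bar r_m(F)\le\Delta\big(h_m(F)/m\big).
\]
If $0<\gamma\le d_m(F)/m-m/n$, then every $m$-subset $B$ satisfies
\[
r(F,B)\ge\tfrac12\,\gamma\,\E V_\gamma .
\]
\end{theorem}

\begin{theorem}\label{T.crit}
Let $|F_n|=n$ and $m=m_n=o(n)$. Under condition \eqref{Z} the following are equivalent:
\begin{enumerate}
\item[(i)] $r(F_n,B_n)\to0$ for some $m$-subsets $B_n\subset F_n$;
\item[(ii)] $\bar r_m(F_n)\to0$;
\item[(iii)] $d_m(F_n)=o(m)$;
\item[(iv)] $h_m(F_n)=o(m)$.
\end{enumerate}
The implications (iii)$\Leftrightarrow$(iv)$\Rightarrow$(ii)$\Rightarrow$(i) hold without \eqref{Z}.
\end{theorem}

So the criterion does not depend on $\sigma$ or $\Pi$, and a random choice of idle carriers succeeds whenever any choice does. The next statement does not need \eqref{Z}.

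\begin{corollary}\label{C.dim}
There are sets $B_n\subset F_n$ with $|B_n|=o(n)$ and $r(F_n,B_n)\to0$ if and only if $\dim F_n=o(n)$. Moreover, whenever $|B_n|=o(n)$,
\begin{equation}\label{dimlow}
r(F_n,B_n)\ge\varrho^2\,\frac{\dim F_n}{n}-o(1).
\end{equation}
\end{corollary}

\begin{remark}
Here are three examples, under \eqref{Z} and with $m=o(n)$.

(a) Let $\max F_n\le n^C$, as for the frequencies $[\sqrt j]j$ of \cite{BCP}. Then the jumps can be cancelled if and only if $m/\ln n\to\infty$. Sufficiency follows from $h_m\le\ln(1+mn^C)$, and necessity from Proposition \ref{P.cap}.

(b) Fix $p\ge2$ and let $F$ consist of the $n=\binom Np$ sums of $p$ distinct elements of a dissociated set of size $N$. However large these elements are, the condition is $m/n^{1/p}\to\infty$. Indeed, $h_m\le\ln\binom{N+pm}{N}=o(m)$ if $m/N\to\infty$. If $m=O(N)$, an element of $T$ shares no summand with the others with probability bounded away from zero, and such elements form a dissociated set.

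(c) For $F_n=\{2,4,\dots,2^n\}$ nothing can be cancelled: $r\to\varrho^2$ by \eqref{dimlow}.
\end{remark}

\begin{remark}
We do not know whether (i) implies (iii) when $\Pi$ vanishes near zero. We do not claim that the rates in Theorem \ref{T.bounds} are optimal.
\end{remark}

\subsection{The exact risk in the critical regime}

For $F=\{1,\dots,n\}$ the transition occurs at $m\asymp\ln n$. To describe it, fix $x\in\ell_2$ and consider the scalar channel
\[
Y=\sum_ix_i\,e(U_i)+G ,
\]
where the $U_i$ are uniform on $\bT$, $G$ has density $g$, and all are independent. By a \emph{lattice} we mean a finite rank group $\Lambda$ of finitely supported integer sequences which is primitive: if $a$ is an integer sequence and $ka\in\Lambda$ for an integer $k\ne0$, then $a\in\Lambda$. Let $\cF_\Lambda=\sigma(a\cdot U,\ a\in\Lambda)$, and let $H_x(\Lambda)$ be the conditional differential entropy of $Y$ given $\cF_\Lambda$. For $R>0$ we set
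\begin{equation}\label{var}
H_x^*(R)=\inf_\Lambda\big(H_x(\Lambda)+R\rk\Lambda\big).
\end{equation}
By Lemma \ref{L.var} there is an at most countable set $\mathcal N$ such that, for $R\notin\mathcal N$ and almost every sequence $x$ of jump sizes, \eqref{var} has a unique minimiser $\Lambda_R(x)$. Let $\be_i$ be the $i$th coordinate vector.

\begin{theorem}\label{T.exact}
If $(\ln n)/m\to R\in(0,\infty)\setminus\mathcal N$, then
\[
\bar r_m(\{1,\dots,n\})\longrightarrow r_\infty(R):=\E\sum_ix_i^2\,\one_{\{\be_i\notin\Lambda_R(x)\}} .
\]
\end{theorem}

In words, the $i$th impulse is removed completely if $\be_i\in\Lambda_R(x)$, and not at all otherwise.

For real $b$ let $\cc(b)=I(U_1;\,b\,e(U_1)+G)$, where $I$ is mutual information. This is the capacity of phase modulation with amplitude $|b|$ (Wyner \cite{Wyner}), and $\cc(b)\le\ln(1+b^2/\sigma^2)$. Let $\cc^*$ be the essential supremum of $\cc$ with respect to $\Pi$. It is finite when the jumps are bounded.

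\begin{corollary}\label{C.thr}
(a) If $\liminf(\ln n)/m>\cc^*$, then $r(F_n,B_n)\to\varrho^2$ for all $n$-sets $F_n$ and all $m$-subsets $B_n$. That is, least squares is asymptotically minimax.

(b) If $m<n$ and $\limsup(\ln n)/m<\cc^*$, then $\limsup\bar r_m(\{1,\dots,n\})<\varrho^2$.
\end{corollary}

\section{Lower bound}\label{S.low}

\subsection{Dissociated carriers}

\begin{proposition}\label{P.chang}
Let $D\subset A$ be dissociated. Let $\cJ$ be a set of indices determined by $x$, and suppose that $V=\sum_{i\in\cJ}x_i^2$ is bounded. Then
\begin{equation}\label{chang}
\sum_{l\in D}v_l\ge\E\,V\big(|D|-2mV/\sigma^2\big).
\end{equation}
\end{proposition}

\begin{proof}
Let $c\in\mathbb C^D$. We apply $\exp(bs)\le\cosh b+s\sinh b$, $|s|\le1$, to each factor below and expand the product. No nonempty sum of distinct elements of $D$ with signs $\pm1$ vanishes, so
\begin{equation}\label{rudin}
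\int_{\bT}\prod_{l\in D}\exp\big(\Re\, c_le(lt)\big)\,dt\le\prod_{l\in D}\cosh|c_l|\le\exp(|c|^2/2).
\end{equation}
Reveal $x$ and the $\tau_i$ with $i\notin\cJ$. This can only decrease $v_l$, and we argue conditionally on these variables. We may suppose that $V>0$. It remains to estimate $Z_l^\cJ=\sum_{i\in\cJ}x_ie(l\tau_i)$ from $\bY=Z^\cJ_B+G_B$. The error equals $V-\E|M_l|^2$, where $M_l=\E(Z_l^\cJ\mid\bY)$.

By \eqref{rudin}, independence and Fatou's lemma,
\[
\E\exp\Big(\Re\sum_{l\in D}c_lZ_l^\cJ\Big)\le\exp(V|c|^2/2).
\]
Let $k(\bY)$ be the Kullback divergence of the posterior law of $(\tau_i)_{i\in\cJ}$ from its prior. The variational inequality for this divergence gives
\[
\Re\sum_{l\in D}c_lM_l\le k(\bY)+V|c|^2/2\quad\text{for all }c .
\]
Taking $c_l=\overline{M_l}/V$ we get $\sum_{l\in D}|M_l|^2\le2Vk(\bY)$. Finally, $\E k(\bY)$ is a mutual information. It is at most the mean divergence of the law of $\bY$ given $\tau$ from the law of $G_B$, which is $mV/\sigma^2$.
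\end{proof}

\subsection{Arbitrary carriers}

\begin{proposition}\label{P.cap}
If $\liminf(\ln n)/m\ge R>0$, then for all $n$-sets $F_n$ and all $m$-subsets $B_n$,
\[
\liminf r(F_n,B_n)\ge\int b^2\,\one_{\{\cc(b)<R\}}\,\Pi(db).
\]
\end{proposition}

\begin{proof}
Consider first one impulse, $Y_l=b\,e(l\tau_1)+G_l$ for $l\in B$, with known $b$ and $3\eta:=1-\cc(b)/R>0$. Let $p$ be the density of $\bY=(Y_l)_{l\in B}$, let $p_0$ be the density of one $Y_l$, and let $f$ be the posterior density of $\tau_1$. By Markov's inequality, $\prod_lp_0(Y_l)\le n^\eta p(\bY)$ with probability at least $1-n^{-\eta}$. By rotation invariance the variables $\ln(g(G_l)/p_0(Y_l))$ are i.i.d., with mean $\cc(b)$ and finite variance. Hence, with probability tending to one,
\[
f(\tau_1)=\frac{\prod_lg(G_l)}{p(\bY)}\le n^{\cc(b)/R+2\eta}=n^{1-\eta}.
\]
So $f\one_{\{f>n^{1-\eta}\}}$ has expected integral $o(1)$, while the rest of $f$ has squared $L_2$ norm at most $n^{1-\eta}$. Bessel's inequality gives
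\begin{equation}\label{one}
\frac1n\sum_{l\in F}\E\,|\E(e(l\tau_1)\mid\bY)|^2\le2n^{-\eta}+o(1).
\end{equation}

In general, fix $K$, put $\cJ=\{i\le K:\cc(x_i)<R\}$, and reveal $x$ and the $\tau_i$ with $i\notin\cJ$. By the Cauchy--Schwarz and Jensen inequalities,
\[
v_l\ge\E\sum_{i\in\cJ}x_i^2-K\,\E\sum_{i\in\cJ}x_i^2\,\big|\E\big(e(l\tau_i)\mid X_B,x,(\tau_k)_{k\ne i}\big)\big|^2 .
\]
The mean of the last term over $l\in A$ tends to zero, by \eqref{one} and dominated convergence. It remains to let $K\to\infty$.
\end{proof}

\section{Upper bound}\label{S.up}

Let $l_1,\dots,l_n$ be a uniformly random ordering of $F$, known to the receiver and independent of the noise. Its last $m$ elements form $B$. Along with \eqref{proc} we use
\[
\wh\sigma^2=\frac1m\sum_{l\in B}|X_l-\wh Z_l|^2 .
\]

\begin{proposition}\label{P.up}
If $m\le n/2$, then $\E|\wh Z_{l_j}-Z_{l_j}|^2\le\Delta(\upsilon)$ for all $j\le n-m$. Moreover, $\E|\wh\sigma^2-\sigma^2|\to0$ as $\upsilon\to0$, uniformly in $F$ and $m$.
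\end{proposition}

\begin{proof}
Put $\ell_l(f)=|f_l|^2-2\Re f_l\overline{X_l}$. Let $\ell(f)$ and $\ell'(f)$ be its means over $B$ and over $\{l_1,\dots,l_m\}$ respectively. Let $f^*\in\mathcal M_W$ be the part of the series \eqref{X} with $|x_1|+\dots+|x_i|\le W$. Then
\[
\ell'(\wh Z)\le\ell(f^*)+\Xi,\qquad\Xi=\sup_{f\in\mathcal M_W}\big(\ell'(f)-\ell(f)\big).
\]
Given the ordering, $G_A$ is independent of $\wh Z$ and $G_B$ is independent of $f^*$. Also $l_1,\dots,l_{n-m}$ are exchangeable given $B$. Therefore
\[
\E\ell'(\wh Z)=\E|\wh Z_{l_j}-Z_{l_j}|^2-\varrho^2,\qquad\E\ell(f^*)=\alpha(W)-\varrho^2 .
\]

Exchanging $l_j$ and $l_{n-m+j}$ for any set of indices $j\le m$ preserves the law of the ordering. So, with independent random signs $s_l$,
\[
\E\,\Xi\le\frac2m\,\E\sup_{f\in\mathcal M_W}\sum_{l\in B}s_l\,\ell_l(f).
\]
Since $|f_l|^2=\iint\Re\, e(l(t-t'))\,\nu(dt)\nu(dt')$, the supremum is at most
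\[
W^2\sup_t\Big|\Re\sum_{l\in B}s_le(lt)\Big|+2W\sup_t\Big|\Re\sum_{l\in B}s_l\overline{X_l}\,e(lt)\Big| .
\]
We apply Lemma \ref{L.rad} given $B$ and $X_B$, and then the Cauchy--Schwarz inequality with $\E|X_B|^2=m\varkappa$. This yields
\[
\E\,\Xi\le8\big(W^2+2W\sqrt\varkappa\big)\sqrt{h_m(F)/m}\le8(1+2\sqrt\varkappa)\,\upsilon^{1/4},
\]
which proves the first assertion.

Next let $\sigma_*^2=m^{-1}\sum_{l\in B}|X_l-f_l^*|^2$. Then
\[
0\le\sigma_*^2-\wh\sigma^2=\ell(f^*)-\ell(\wh Z)\le\ell(f^*)-\ell'(\wh Z)+\Xi ,
\]
and the right side has mean at most $\Delta(\upsilon)$. As $\upsilon\to0$ we have $\alpha(W)\to0$ and $m\ge(\ln2)/\upsilon\to\infty$. Hence $\sigma_*^2\to\sigma^2$ in $L_1$.
\end{proof}

\section{Signals number detection}\label{S.num}

We keep the random ordering, put $N=n-m$, and write $\theta_j$, $\wt\theta_j$ for the amplitude and the cleaned output on the carrier $l_j$. In the multi-path problem of \cite{BCP} only the first $q$ amplitudes are nonzero, and $q$ is unknown. We apply the criterion of Mallows \cite{Mallows} to the cleaned outputs:
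\[
J(d)=\sum_{d<j\le N}|\wt\theta_j|^2+2\ve^2\wh\sigma^2d,\qquad
\wh q=\operatorname*{argmin}_{0\le d\le N}J(d).
\]
The estimator is $\wh S_*(t)=2\Re\sum_{j\le\wh q}\wt\theta_j\,e(-l_jt)$.

\begin{theorem}\label{T.adapt}
Let $m\le n/2$ and $h_m(F_n)/m\le\upsilon\to0$. Then, uniformly in $\theta\in\mathbb C^N$ and $\ve>0$,
\[
\E\|\wh S_*-S\|^2\le2\min_{0\le d\le N}\Big(\ve^2\sigma^2d+\sum_{j>d}|\theta_j|^2\Big)+o(\ve^2n).
\]
\end{theorem}

If $q/n$ is bounded away from zero, the risk is thus at most $(1+o(1))\,2q\ve^2\sigma^2$. This is the minimax risk for a receiver which knows $q$, $\sigma$, $\Pi$ and the whole path.

\begin{proof}
By scaling we take $\ve=1$. Put
\[
\eta_j=\wt\theta_j-\theta_j=G_{l_j}+(Z_{l_j}-\wh Z_{l_j}),\qquad b_d^2=\sum_{j>d}|\theta_j|^2,\qquad\rho(d)=\sigma^2d+b_d^2,
\]
and, with the convention $0/0=0$,
\[
M=\max_d\Big|\sum_{j\le d}(|\eta_j|^2-\sigma^2)\Big|+N|\wh\sigma^2-\sigma^2|,\qquad
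\zeta=\max_d\frac1{b_d}\Big|\sum_{j>d}\overline{\theta_j}\,\eta_j\Big| .
\]
Doob's inequality for the Gaussian terms and Proposition \ref{P.up} give $\E M=o(n)$. The bound for the maximum of $n$ exponential variables gives
\[
\E\zeta^2\le2\sigma^2(1+\ln n)+2n\Delta(\upsilon)=o(n).
\]
Expanding the squares, we find $|J(d)-\sigma^2N-\rho(d)|\le2M+2\zeta\sqrt{\rho(d)}$. So $J(\wh q)\le J(d)$ implies
\[
\sqrt{\rho(\wh q)}\le\sqrt{\rho(d)}+2\zeta+2\sqrt M .
\]
As $\min\rho\le\sigma^2n$, we get $\E\rho(\wh q)\le\min\rho+o(n)$. Finally $\|\wh S_*-S\|^2\le2\rho(\wh q)+2M$.
\end{proof}

\section{Proofs}\label{S.pr}

\subsection{Proof of Theorems \ref{T.bounds} and \ref{T.crit} and of Corollary \ref{C.dim}}

The upper bound in Theorem \ref{T.bounds} follows from Proposition \ref{P.up}. For the lower bound, fix $B$ and let $T$ be a random $m$-subset of $F$. Apply \eqref{chang} with $V=V_\gamma$ to a largest dissociated subset $D$ of $T\cap A$, and average over $T$. We have
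\[
\E\sum_{l\in T\cap A}v_l\le m\,r(F,B),\qquad\E|D|\ge d_m(F)-m^2/n\ge\gamma m .
\]
Hence $r(F,B)\ge\E V_\gamma(\gamma-2V_\gamma/\sigma^2)\ge\gamma\,\E V_\gamma/2$.

We turn to Theorem \ref{T.crit}. Lemma \ref{L.sums} and Jensen's inequality give
\[
d_m\ln2\le h_m\le d_m\big(1+\ln(m/d_m)\big),
\]
so (iii) and (iv) are equivalent. Theorem \ref{T.bounds} shows that (iv) implies (ii), and (ii) clearly implies (i).

Under \eqref{Z} we have $\E V_\gamma>0$ for every $\gamma>0$. Indeed, $V_\gamma>0$ almost surely if $\Pi$ is infinite. If $\Pi$ is finite, $V_\gamma>0$ when there is exactly one jump and it is small enough, which has positive probability. If (iii) fails, the lower bound of Theorem \ref{T.bounds} applies with a fixed $\gamma$ along a subsequence, and so (i) fails.

For Corollary \ref{C.dim}, suppose that $\dim F_n=o(n)$. Since $d_m\le\dim F_n$, condition (iii) holds with $m=\lceil(n\dim F_n)^{1/2}\rceil$. For the converse, apply \eqref{chang} to a largest dissociated subset of $A$, which has at least $\dim F_n-m$ elements, with $V=|x|^2\one_{\{|x|^2\le M\}}$. We get
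\[
n\,r(F_n,B_n)\ge\big(\dim F_n-m-2mM/\sigma^2\big)\,\E V .
\]
The choice $M=(n/m)^{1/2}$ proves \eqref{dimlow}. \qed

\subsection{Proof of Theorem \ref{T.exact}}

\paragraph{Step 1. Reduction to an overlap.}
We have $m^2/n\to0$, and $v_l\le\varrho^2$ for each choice of frequencies. So we may suppose that the data are $l_j$ and $Y_j=Z_{l_j}+G_j$, $j\le m$, where the $l_j$ are i.i.d.\ uniform on $\{1,\dots,n\}$ and the $G_j$ are i.i.d.\ with density $g$. We write $\bY=(Y_j)$ and $\langle f_l\rangle=n^{-1}\sum_{l=1}^nf_l$. All densities of $\bY$ are conditional on $(l_j)$.

Let $\omega=(x,\tau)$. Draw $\omega'=(x',\tau')$ from the posterior law, independently of $\omega$ given the data, and let $Z'$ be the corresponding series \eqref{X}. The pair formed by $\omega'$ and the data has the same law as the pair formed by $\omega$ and the data. The joint density of $(\omega,\omega',(l_j),\bY)$ is
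\begin{equation}\label{joint}
p(\bY\mid\omega)\,p(\bY\mid\omega')/p(\bY)
\end{equation}
with respect to the product of two copies of the prior, the law of $(l_j)$ and Lebesgue measure. Moreover,
\[
\bar r_m=\varrho^2-\E\Re\langle Z_l'\overline{Z_l}\rangle+o(1).
\]

It suffices to show that, for each fixed $i$,
\begin{equation}\label{goal}
\Omega_i:=\Re\langle Z_l'\,e(-l\tau_i)\rangle\longrightarrow x_i\,\one_{\{\be_i\in\Lambda_R(x)\}}\quad\text{in probability.}
\end{equation}
Indeed, $|x_i\Omega_i|\le x_i^2+\langle|Z_l'|^2\rangle$ is uniformly integrable, because the $|Z'_l|^2$ are identically distributed. Also, the terms of $Z_l$ with $i>K$ contribute at most $\varrho\,(\E\sum_{i>K}x_i^2)^{1/2}$ to $\E\Re\langle Z_l'\overline{Z_l}\rangle$.

We shall use a law of large numbers. If $\E(|\phi(x,U,G)|\mid x)<\infty$, then
\begin{equation}\label{lln}
\frac1m\sum_{j}\phi(x,l_j\tau,G_j)\longrightarrow\E\big(\phi(x,U,G)\mid x\big)\quad\text{in probability.}
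\end{equation}
To see this, fix $x$. Each $(l_j\tau,G_j)$ has the law of $(U,G)$. By approximation in $L_1$ we may therefore take $\phi=e(a\cdot U)\phi_0(G)$ with $|\phi_0|\le1$. For $a=0$ the claim is classical. For $a\ne0$ the second moment of the mean is at most $1/m+1/n$.

\paragraph{Step 2. The size of the likelihoods.}
Fix $K\ge i$. Define $\wh x$ by rounding $x_1,\dots,x_K$ towards zero to the grid $K^{-1}\bZ\cap[-K,K]$ and setting the other coordinates to zero. Then $\wh x$ takes finitely many values, $|\wh x|\le|x|$, and $\E|x-\wh x|^2\to0$ as $K\to\infty$. For $u\in\bT^K$ put $\wh z(u)=\sum_{k\le K}\wh x_ke(u_k)$, and define $\wh z'$ from $x'$ in the same way. Functions on $\bT^K$ are applied to the first $K$ coordinates of $\tau$.

Constants $C$ may depend on $K$, but not on $n$. We write $o_*(1)$ for a random variable $\zeta$ such that
\[
\lim_{K\to\infty}\limsup_{n\to\infty}\P(|\zeta|>\delta)=0\quad\text{for every }\delta>0 .
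\]

By \eqref{lln},
\begin{equation}\label{a}
\frac1m\ln\frac{p(\bY\mid\omega)}{\prod_jg(Y_j-\wh z(l_j\tau))}=\frac{|x-\wh x|^2}{\sigma^2}+o_{\P}(1)=o_*(1).
\end{equation}
The same holds for $\omega'$.

For a lattice $L\subset\bZ^K$ let $L^\perp\subset\bT^K$ be its annihilator. Let $P_L$ be the operator of averaging over $u+L^\perp$. It is the conditional expectation given $\cF_L$, and it multiplies the Fourier coefficient of index $a$ by $\one_L(a)$. Put
\[
\wh p_L(y\mid u)=P_L\,g(y-\wh z(u)).
\]
The function $\ln g(y-\wh z(\cdot))$ is Lipschitz with constant $C(1+|y|)$. Hence so is $\ln\wh p_L(y\mid\cdot)$, uniformly in $L$. By \eqref{lln},
\begin{equation}\label{b}
-\frac1m\sum_j\ln\wh p_L(Y_j\mid l_j\tau)\longrightarrow H_x(L)+k_L,\qquad0\le k_L\le\frac{|x-\wh x|^2}{\sigma^2}.
\end{equation}
Here $k_L$ is the mean divergence of the true density of $Y$ given $\cF_L$ from $\wh p_L$. By convexity it is at most the corresponding divergence given all of $U$, which is the stated bound.

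We claim that
\begin{equation}\label{c}
\frac1m\ln p(\bY)\ge-H_x^*(R)-o_*(1).
\end{equation}
We may restrict ourselves to the event $\Lambda_*:=\Lambda_R(x)\subset\bZ^K$, whose probability tends to one with $K$. Let $s=\rk\Lambda_*$. A fixed basis of $\Lambda_*$ identifies $\bT^K/\Lambda_*^\perp$ with $\bT^s$, which we cut into $(nm)^s$ equal cubes. Let $\Gamma$ be the discrete variable which lists $\wh x$, $\Lambda_*$ and the cube containing the image of $\tau$. The probability $P_\Gamma$ of its observed value is $(nm)^{-s}$ times a positive factor which does not depend on $n$.

Choose a point $\wt\tau=\wt\tau(\Gamma)\in\bT^K$ whose image is in this cube, and put
\[
\wt p(\bY)=\prod_j\wh p_{\Lambda_*}(Y_j\mid l_j\wt\tau).
\]
Given $\Gamma$ and $(l_j)$, this is a probability density. So, by Markov's inequality, outside an event of probability $1/m$,
\[
p(\bY)\ge P_\Gamma\,p(\bY\mid\Gamma)\ge P_\Gamma\,\wt p(\bY)/m .
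\]
The distance from $l_j(\tau-\wt\tau)$ to $\Lambda_*^\perp$ is at most $C(\Lambda_*)/m$. By the Lipschitz bound and \eqref{b}, $m^{-1}\ln\wt p(\bY)=-H_x(\Lambda_*)+o_*(1)$. Since $m^{-1}\ln P_\Gamma\to-Rs$, we obtain \eqref{c}.

\paragraph{Step 3. Relations between $\tau$ and $\tau'$.}
Fix $\beta>0$, independently of $K$ and $n$. Let $\chi$ be the projection of $\mathbb C$ onto the disc of radius $\beta$, and put $\psi(y,u)=\Re\,\chi(y)e(-u_i)$. For a lattice $L\subset\bZ^K$ and $|\lambda|\le1$ define
\[
\phi_{L,\lambda}(u,u')=\int_{\mathbb C}\frac{g(y-\wh z(u))\,g(y-\wh z'(u'))}{\wh p_L(y\mid u)}\,\exp\big(\lambda\psi(y,u)\big)\,dy .
\]
The integrand is at most $C\exp(-|y|^2/2\sigma^2)$, and its logarithm is Lipschitz in $(u,u')$ with constant $C(1+|y|)$. So these functions are bounded and Lipschitz on $\bT^{2K}$, uniformly in $L$, $\lambda$, $\wh x$ and $\wh x'$. Choose $M=M(K,\beta)\ge1$ so that each of them is uniformly within $1/K$ of its Fej\'er mean with frequencies in $[-M,M]^{2K}$.

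Call an integer pair $(a,a')\in[-M,M]^{2K}$ a \emph{relation} if $a\cdot\tau+a'\cdot\tau'$ is within $m/n$ of an integer. Let $\Lambda$ be the smallest lattice containing the first components $a$ of all relations. It takes its values in a finite set which does not depend on $n$.

If $\Lambda=L$, there are $\rk L$ relations with linearly independent first components. For such components the variables $a\cdot\tau$ are independent and uniform. Therefore, under the product of the priors,
\begin{equation}\label{prior}
(\P\otimes\P)(\Lambda=L)\le C\,(m/n)^{\rk L}.
\end{equation}
If $(a,a')\in[-M,M]^{2K}$ is not a relation, summing a geometric series gives
\begin{equation}\label{geom}
\big|\langle e(l(a\cdot\tau+a'\cdot\tau'))\rangle\big|\le1/(2m).
\end{equation}
On $\{\Lambda=L\}$ this applies to all pairs with $a\notin L$, which are exactly the frequencies removed by $P_L$ acting on $u$. Passing to the Fej\'er means, we get on this event
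\begin{equation}\label{equi}
\langle\phi_{L,\lambda}(l\tau,l\tau')\rangle\le\langle P_L\phi_{L,\lambda}(l\tau,l\tau')\rangle+2/K+C/m .
\end{equation}

Suppose that $\lambda=0$ or $\be_i\in L$. Then $\lambda\psi(y,\cdot)$ is invariant under $L^\perp$, and so is $\wh p_L(y\mid\cdot)$. Averaging the factor $g(y-\wh z(u))$ therefore cancels the denominator:
\[
P_L\phi_{L,\lambda}(u,u')=\int g(y-\wh z'(u'))\exp\big(\lambda\psi(y,u)\big)\,dy .
\]
Put $\bar\psi=\langle\int g(y-\wh z'(l\tau'))\,\psi(y,l\tau)\,dy\rangle$, which is a function of $(\omega,\omega')$ only. Since $|\psi|\le\beta$, Hoeffding's lemma and \eqref{equi} give, for large $n$ and on $\{\Lambda=L\}$,
\begin{equation}\label{mgf}
\langle\phi_{L,\lambda}(l\tau,l\tau')\rangle\le\exp\big(\lambda\bar\psi+\lambda^2\beta^2/2+3\exp(\beta)/K\big).
\end{equation}

\paragraph{Step 4. A first moment bound.}
For the same $L$ and $\lambda$, let $\psi_m=m^{-1}\sum_j\psi(Y_j,l_j\tau)$ and
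\begin{align*}
Q={}&\one_{\{\Lambda=L\}}\Big(\frac nm\Big)^{\rk L}\exp\big(m\lambda(\psi_m-\bar\psi)\big)\\
&\times\frac{p(\bY)}{p(\bY\mid\omega)\,p(\bY\mid\omega')}
\prod_j\frac{g(Y_j-\wh z(l_j\tau))\,g(Y_j-\wh z'(l_j\tau'))}{\wh p_L(Y_j\mid l_j\tau)} .
\end{align*}
In $\E Q$ the density \eqref{joint} cancels. The integral over the $(l_j,Y_j)$ then factorises into the $m$th power of $\exp(-\lambda\bar\psi)\langle\phi_{L,\lambda}(l\tau,l\tau')\rangle$. By \eqref{prior} and \eqref{mgf},
\[
\E Q\le C\exp\big(m(\lambda^2\beta^2/2+3\exp(\beta)/K)\big).
\]
Apply Markov's inequality for each of the finitely many values of $L$, take logarithms, and insert \eqref{a}, \eqref{b} and \eqref{c}. We obtain
\begin{equation}\label{key}
\big[H_x(\Lambda)+R\rk\Lambda-H_x^*(R)\big]+\lambda(\psi_m-\bar\psi)\le\lambda^2\beta^2/2+o_*(1).
\end{equation}
This holds for $\lambda=0$, and on $\{\be_i\in\Lambda\}$ it holds for every fixed $|\lambda|\le1$.

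\paragraph{Step 5. Conclusion.}
By Lemma \ref{L.var}, the bracket in \eqref{key} is at least $\delta(x)>0$ unless $\Lambda=\Lambda_R(x)$. So the case $\lambda=0$ gives $\one_{\{\Lambda\ne\Lambda_R(x)\}}=o_*(1)$.

Put $\wh\Omega_i=\Re\langle\wh z'(l\tau')e(-l\tau_i)\rangle$. Then $\E|\Omega_i-\wh\Omega_i|\le(\E|x-\wh x|^2)^{1/2}$.

If $\be_i\notin\Lambda$, none of the pairs $(-\be_i,\be_k)$, $k\le K$, is a relation. Hence $|\wh\Omega_i|\le C/m$ by \eqref{geom}.

If $\be_i\in\Lambda$, we use \eqref{key} with $\pm\lambda$ for arbitrarily small $\lambda$, and get $\psi_m-\bar\psi=o_*(1)$. Since $|y-\chi(y)|\le|y|^2/\beta$, replacing $\chi(y)$ by $y$ changes each of $\psi_m$ and $\bar\psi$ by at most $\varkappa/\beta$ in $L_1$. After this replacement $\bar\psi$ becomes $\wh\Omega_i$, and $\psi_m$ tends to $x_i$ by \eqref{lln}.

Neither side of \eqref{goal} depends on $K$ or $\beta$. Letting $n$, $K$ and $\beta$ tend to infinity in this order proves \eqref{goal}, and with it the theorem. \qed

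\subsection{Proof of Corollary \ref{C.thr}}

Part (a) follows from Proposition \ref{P.cap}. For (b), note that $\bar r_m$ is the error of predicting $Z_{l_1}$ from the last $m$ carriers of a random ordering. So it does not increase with $m$. It is therefore enough to prove that $r_\infty(R)<\varrho^2$ for $R<\cc^*$, $R\notin\mathcal N$.

If $\be_1\notin\Lambda$, then $\Lambda\cap\bZ\be_1=\{0\}$. By \eqref{submod} below, adjoining $\be_1$ lowers $H_x(\Lambda)$ by at least $I(U_1;Y)$, while it raises the rank by one. Hence $\be_1\in\Lambda_R(x)$ whenever $I(U_1;Y)>R$. By the chain rule and the independence of the $U_i$,
\[
I(U_1;Y)=I(U;Y)-I\big((U_i)_{i\ge2};Y\mid U_1\big)\ge\cc(x_1)-\sigma^{-2}\sum_{i\ge2}x_i^2 .
\]
Choose $\eta>0$ and then $\delta>0$ so that
\[
\Pi\{b:|b|>\delta,\ \cc(b)>R+\eta\}>0,\qquad\int_{|b|\le\delta}b^2\,\Pi(db)<\eta\sigma^2 .
\]
With positive probability exactly one jump exceeds $\delta$ in modulus, it lies in the displayed set, and the squares of the other jumps sum to less than $\eta\sigma^2$. On this event $x_1\ne0$ and $\be_1\in\Lambda_R(x)$. \qed

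\appendix
\section{Appendix}

\subsection{The number of subset sums}

A bound of the following type appears in Bedert \cite{Bedert}.

\begin{lemma}\label{L.sums}
If $|T|=m$ and $\dim T=d\ge1$, then $d\ln2\le\ln|\Sigma(T)|\le d\,(1+\ln(m/d))$.
\end{lemma}

\begin{proof}
The first inequality is clear. Give the elements of $T$ the weights $1,2,4,\dots$, and represent each sum by the lightest subset which produces it.

Suppose that these representatives shatter a set $D$ which is not dissociated. Then $D$ contains two different disjoint subsets $P_1,P_2$ with equal sums, and we may suppose that $P_1$ is the heavier. Some representative $P$ has $P\cap D=P_1$. Replacing $P_1$ by $P_2$ in $P$ gives a lighter set with the same sum, which is a contradiction.

So no set of size $d+1$ is shattered. By the Sauer--Shelah lemma \cite{Sauer}, such a family has at most $\sum_{k\le d}\binom mk\le(m/d)^d\exp(d)$ members.
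\end{proof}

\subsection{Random trigonometric polynomials}

Rodr\'\i guez-Piazza proved the next estimate in a sharper form, with a constant multiple of $\dim T$ in place of $\ln|\Sigma(T)|$; see \cite[Theorem 3.4]{LLQR}. The version we need has a short proof.

\begin{lemma}\label{L.rad}
Let $T$ be a finite set of positive integers, $c\in\mathbb C^T$, and $f(t)=\Re\sum_{l\in T}s_lc_le(lt)$ with independent random signs $s_l$. Then
\[
\E\sup_t|f(t)|\le4|c|\sqrt{\ln|\Sigma(T)|}.
\]
\end{lemma}

\begin{proof}
Let $h=\ln|\Sigma(T)|$, $\lambda>0$ and $T_0=\{l:\lambda|c_l|\le1/2\}$. Let $c'$ be the restriction of $c$ to $T_0$. The polynomial $P(t)=\prod_{l\in T_0}(1+\lambda s_lc_le(lt))$ has its spectrum in $\Sigma(T)$, so $\sup|P|^2\le|\Sigma(T)|\int_{\bT}|P|^2$. By Jensen's inequality,
\[
\E\ln\sup|P|^2\le h+\lambda^2|c'|^2 .
\]
On $T_0$ we use $\Re z\le\ln|1+z|+|z|^2$, valid for $|z|\le1/2$. Outside $T_0$ we use $|c_l|\le2\lambda|c_l|^2$. Together these give $\E\sup f\le h/(2\lambda)+2\lambda|c|^2$, and the best $\lambda$ yields $2|c|\sqrt h$. Since $f$ has zero mean, $\sup|f|\le\sup f+\sup(-f)$.
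\end{proof}

\subsection{The variational problem}

\begin{lemma}\label{L.var}
Let $x\in\ell_2$ and $R>0$. The infimum \eqref{var} is attained, and there is $\delta(x)>0$ such that every lattice which is not a minimiser exceeds it by at least $\delta(x)$. For $R$ outside an at most countable set, the minimiser is unique for almost every sequence $x$ of jump sizes.
\end{lemma}

\begin{proof}
We have
\[
1+\ln(\pi\sigma^2)\le H_x(\Lambda)\le1+\ln\big(\pi(\sigma^2+|x|^2)\big),
\]
so a minimising sequence $(\Lambda_k)$ has bounded rank. Pass to a subsequence with constant rank $s$ along which $\one_{\Lambda_k}(a)$ converges for each $a$. The limit is the indicator of a lattice $\Lambda$ of rank at most $s$.

Conditional expectation given $\cF_\Lambda$ is the Fourier multiplier $\one_\Lambda$. Hence the conditional densities of $Y$ satisfy $p_{\Lambda_k}(y\mid U)\to p_\Lambda(y\mid U)$ in $L_2$ for every $y$. They are bounded by $(\pi\sigma^2)^{-1}$, and
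\[
H_x(\Lambda)=\ln(\pi\sigma^2)+\int_{\mathbb C}\E\big[-p_\Lambda(y\mid U)\ln\big(\pi\sigma^2p_\Lambda(y\mid U)\big)\big]\,dy
\]
has a nonnegative integrand. Fatou's lemma gives $H_x(\Lambda)\le\liminf H_x(\Lambda_k)$. Thus $\Lambda$ is a minimiser and its rank is $s$.

Being finitely generated, $\Lambda$ lies in $\Lambda_k$ for large $k$. By primitivity and equality of ranks, $\Lambda_k=\Lambda$. So every minimising sequence contains a minimiser, which proves the first two assertions.

Let $\Lambda\vee\Lambda'$ be the smallest lattice containing $\Lambda$ and $\Lambda'$. Since $\one_\Lambda\one_{\Lambda'}=\one_{\Lambda\cap\Lambda'}$, the fields $\cF_\Lambda$ and $\cF_{\Lambda'}$ are conditionally independent given $\cF_{\Lambda\cap\Lambda'}$. Therefore $I(Y;\cF_\Lambda\mid\cF_{\Lambda\cap\Lambda'})\le I(Y;\cF_\Lambda\mid\cF_{\Lambda'})$, and so
\begin{equation}\label{submod}
H_x(\Lambda\cap\Lambda')+H_x(\Lambda\vee\Lambda')\le H_x(\Lambda)+H_x(\Lambda').
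\end{equation}
The ranks satisfy the same relation with equality. If $\Lambda\ne\Lambda'$ are minimisers, then $\Lambda\cap\Lambda'$ and $\Lambda\vee\Lambda'$ are minimisers of different ranks. The concave function $H_x^*$ then has a corner at $R$. If this happens with positive probability, the finite concave function $\E H_x^*$ has a corner at $R$ as well. It has at most countably many.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AQC} T.~Y. Al-Naffouri, A.~A. Quadeer and G. Caire. Impulse noise estimation and removal for OFDM systems. \emph{IEEE Trans. Commun.} 62 (2014), 976--989.

\bibitem{Bedert} B. Bedert. On unique sums in Abelian groups. \emph{Combinatorica} 44 (2024).

\bibitem{BCP} S. Beltaief, O. Chernoyarov and S. Pergamenchtchikov. Model selection for the robust efficient signal processing observed with small L\'evy noise. arXiv:1611.07378.

\bibitem{BTR} B.~N. Bhaskar, G. Tang and B. Recht. Atomic norm denoising with applications to line spectral estimation. \emph{IEEE Trans. Signal Process.} 61 (2013).

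\bibitem{CAN} G. Caire, T.~Y. Al-Naffouri and A.~K. Narayanan. Impulse noise cancellation in OFDM: an application of compressed sensing. \emph{Proc. IEEE Int. Symp. Inform. Theory} (2008).

\bibitem{CRT} E. Cand\`es, J. Romberg and T. Tao. Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information. \emph{IEEE Trans. Inform. Theory} 52 (2006).

\bibitem{Chang} M.-C. Chang. A polynomial bound in Freiman's theorem. \emph{Duke Math. J.} 113 (2002).

\bibitem{GS} M.~A. Girshick and L.~J. Savage. Bayes and minimax estimates for quadratic loss functions. \emph{Proc. Second Berkeley Symp.} (1951).

\bibitem{IMR} R. Impagliazzo, C. Moore and A. Russell. An entropic proof of Chang's inequality. \emph{SIAM J. Discrete Math.} 28 (2014).

\bibitem{JKR} Y. Jin, Y.-H. Kim and B.~D. Rao. Support recovery of sparse signals. arXiv:1003.0888.

\bibitem{KP} V. Konev and S. Pergamenshchikov. Efficient robust nonparametric estimation in a semimartingale regression model. arXiv:1010.3366.

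\bibitem{LLQR} P. Lef\`evre, D. Li, H. Queff\'elec and L. Rodr\'\i guez-Piazza. Thin sets of integers in harmonic analysis and $p$-stable random Fourier series. arXiv:0902.2625.

\bibitem{LPP} N. Lev, R. Peled and Y. Peres. Separating signal from noise. arXiv:1312.6843.

\bibitem{LFPNG} S.~H. Lim, C. Feng, A. Pastore, B. Nazer and M. Gastpar. A joint typicality approach to compute--forward. \emph{IEEE Trans. Inform. Theory} 64 (2018).

\bibitem{Mallows} C.~L. Mallows. Some comments on $C_p$. \emph{Technometrics} 15 (1973).

\bibitem{PPP} E. Pchelintsev, V. Pchelintsev and S. Pergamenshchikov. Improved robust model selection methods for the L\'evy nonparametric regression in continuous time. arXiv:1710.03111.

\bibitem{Pisier} G. Pisier. Arithmetic characterizations of Sidon sets. \emph{Bull. Amer. Math. Soc.} 8 (1983).

\bibitem{Sauer} N. Sauer. On the density of families of sets. \emph{J. Combin. Theory Ser. A} 13 (1972).

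\bibitem{TBSR} G. Tang, B.~N. Bhaskar, P. Shah and B. Recht. Compressed sensing off the grid. \emph{IEEE Trans. Inform. Theory} 59 (2013).

\bibitem{VC} V.~N. Vapnik and A.~Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.} 16 (1971).

\bibitem{Wolf} J.~K. Wolf. Redundancy, the discrete Fourier transform, and impulse noise cancellation. \emph{IEEE Trans. Commun.} 31 (1983).

\bibitem{Wyner} A.~D. Wyner. Bounds on communication with polyphase coding. \emph{Bell System Tech. J.} 45 (1966).

\end{thebibliography}
\end{document}
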